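\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corl}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\ML}{\mathcal{S}^*_{\mathrm{ML}}}
\newcommand{\PT}{\mathbb{P}_{\mathcal{S}_T}}
\newcommand{\PS}{\mathbb{P}_{\mathcal{S}}}
\newcommand{\TV}{\mathcal{D}_{\mathrm{TV}}}
\newcommand{\Vol}{\mathrm{Vol}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bD}{\boldsymbol{D}}

\title{On Learning of Simplices by Rounding:\\A Short Proof of the Sample Complexity of MLE}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Najafi et al.\ proved that the smallest simplex enclosing $O\big(\frac1\epsilon\big[K^2\log\frac K\epsilon+\log\frac1\zeta\big]\big)$ uniform samples of an unknown $K$-dimensional simplex has total-variation error at most $\epsilon$ with probability at least $1-\zeta$. Their proof rests on Vapnik--Chervonenkis theory. We give a self-contained proof of about half a page, with explicit constants. It rounds the equations of the facets up to integers, and then uses only the volume of a cone and a union bound. As a by-product, one further lemma allows $\log\frac K\epsilon$ to be replaced by $\log(K+1)$, which confirms a conjecture of Brunel in the case of simplices.
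\end{abstract}

\section{Introduction}
\label{sec:intro}

A pixel of a hyper-spectral image, or the expression profile of a tissue sample, is a blend of a few pure sources. In the unmixing problem, only the blends are observed and the sources have to be recovered. With $K+1$ sources $\bth_0,\ldots,\bth_K\in\mathbb{R}^K$, the observations are
\[
\bX_i=p_{i0}\bth_0+\cdots+p_{iK}\bth_K,\qquad i=1,\ldots,n,
\]
where the hidden weights of each observation are nonnegative and sum to one. If the weight vectors are independent and uniformly distributed, then the data are uniform samples from the simplex $\cS_T$ spanned by the sources, and the Maximum Likelihood Estimator (MLE) is an enclosing simplex of least volume.

The main theorem of Najafi, Ilchi, Saberi, Motahari, Khalaj and Rabiee \cite[Theorem~1]{najafi} says that, whatever the shape of $\cS_T$, the MLE has total-variation error at most $\epsilon$ with probability at least $1-\zeta$ once
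\begin{equation}
\label{eq:original}
n\ge\frac{C}{\epsilon}\left[K^2\log\frac K\epsilon+\log\frac1\zeta\right],
\end{equation}
where $C$ is an absolute constant. A fixed simplex that misses an $\epsilon$-fraction of $\cS_T$ encloses the data with probability at most $e^{-n\epsilon}$. The difficulty is that infinitely many such simplices must be excluded at once.

In this paper we remove that difficulty directly. We record each facet of a candidate simplex by the values of its equation at the vertices of $\cS_T$, and round those values \emph{up} to integers. Only finitely many outcomes are possible, no enclosed data point is lost, and the added region lies in $K+1$ thin slabs. A union bound then gives \eqref{eq:original}.

Section~\ref{sec:intro:LR} discusses earlier work, and Section~\ref{sec:notation} fixes the notation. The results are stated in Section~\ref{sec:main}, and Section~\ref{sec:conc} concludes. The whole proof of \eqref{eq:original} is the first proof of Appendix~\ref{app:thm}. The remaining proofs concern only the improved bound.

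\subsection{Related Works}
\label{sec:intro:LR}

The relevant works fall into two groups: those that bound the error of estimating a simplex, and those from which our tools come.

In the first group, Anderson, Goyal and Rademacher \cite{anderson} showed that simplices can be learned in polynomial time. The much smaller sample size \eqref{eq:original} was obtained in \cite{najafi} by viewing simplices as binary classifiers. That proof invokes the generalization bound for consistent classifiers \cite{blumer}, which is proved by introducing a second sample and permuting at random. It then bounds the growth function of simplices through the Vapnik--Chervonenkis (VC) dimension of half-spaces and the Sauer--Shelah lemma, and solves the resulting inequality for $n$. Our proof needs none of these steps. Saberi et al.\ \cite{saberi23,saberi25} treat noisy samples with a different estimator, based on a net of candidate vertices, under a shape condition and with an $\epsilon^{-2}$ dependence. They also give a noiseless lower bound of $\Omega(K/\epsilon)$ \cite{saberi25}. The recent paper \cite{li} still quotes \eqref{eq:original} as the best sample complexity known for the noiseless model.

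The argument closest to ours is due to Brunel \cite[Theorem~1]{brunel16}, who estimates polytopes with $r$ vertices in the unit cube. He uses the minimality of the volume to reduce the error to the missed part of the true polytope, moves the \emph{vertices} of the estimator to a grid, and applies a union bound. We take this overall plan from him. Moving vertices requires a bounded region for the candidates and volume estimates for neighborhoods of polytopes, and his rate $r\log n/n$ carries an unspecified factor depending on $K$. Rounding \emph{facets} needs no information on where the candidate lies, and makes the dependence on $K$ explicit. Brunel conjectured that the logarithm can be removed from the minimax risk \cite[Section~3.2]{brunel16}; see also \cite[Section~2.2]{brunel18}.

In the second group, one-sided approximation by a finite family is the classical idea of bracketing \cite{vdvw}. For half-spaces and an arbitrary finite point set, Braverman et al.\ \cite{braverman} construct such families by means of VC theory and triangulations. Rounding the weights of a half-space to integers, with the error controlled by the mass near its boundary, is familiar from the study of Boolean threshold functions \cite{servedio}. Bounding a section of a convex body by an inscribed cone is folklore. Our contribution is the observation that, in the coordinates of $\cS_T$, these two elementary devices already give \eqref{eq:original} in full. For the improved bound we also use the standard device of peeling into dyadic shells \cite{vdvw}, and the rescaling of a uniform point of a simplex into independent exponential variables, which was applied to this problem in \cite{anderson}.

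\section{Notation and Definitions}
\label{sec:notation}

We largely follow the notation of \cite{najafi}. Logarithms are natural. For $K\ge1$, let $\mathbb{S}_K$ be the set of simplices of positive volume in $\mathbb{R}^K$. The uniform distribution on $\cS\in\mathbb{S}_K$ is $\PS$, and its density is $\rho_{\cS}\triangleq\boldsymbol{1}_{\cS}/\Vol(\cS)$. The total-variation distance is
\[
\TV(\PS,\mathbb{P}_{\cS'})\triangleq\frac12\int|\rho_{\cS}-\rho_{\cS'}|=1-\int\min\{\rho_{\cS},\rho_{\cS'}\}.
\]
The true simplex $\cS_T\in\mathbb{S}_K$ has vertices $\bth_0,\ldots,\bth_K$ and volume $V_T$. The dataset $\bD=\{\bX_1,\ldots,\bX_n\}$ consists of independent samples from $\PT$.

An affine function $f:\mathbb{R}^K\to\mathbb{R}$ is determined by the values $f(\bth_0),\ldots,f(\bth_K)$, which can be prescribed freely. An inequality between affine functions that holds at these vertices holds on all of $\cS_T$. We write $\|f\|\triangleq\max_j|f(\bth_j)|$.

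\begin{definition}[Facet Functions]
A $k$th facet function of $\cS\in\mathbb{S}_K$ is an affine function $f_k$ that vanishes on the $k$th facet of $\cS$ and is positive at the opposite vertex.
\end{definition}

Each $f_k$ is unique up to a positive factor, and $\cS=\{\bx\mid f_0(\bx)\ge0,\ldots,f_K(\bx)\ge0\}$.

\section{Learning of Simplices by Rounding: Method and Results}
\label{sec:main}

The likelihood of $\cS$ is $\Vol(\cS)^{-n}$ if $\bD\subseteq\cS$, and zero otherwise. Since $\cS_T$ itself encloses the data, every maximizer $\ML$ satisfies
\begin{equation}
\label{eq:ml}
\bD\subseteq\ML\qquad\text{and}\qquad\Vol(\ML)\le V_T.
\end{equation}
We use nothing else about the MLE. Both theorems below hold simultaneously for all simplices that satisfy \eqref{eq:ml}, so ties may be broken arbitrarily.

\begin{theorem}[Sample Complexity of MLE]
\label{thm:main}
Let $\cS_T\in\mathbb{S}_K$ and $\epsilon,\zeta\in(0,1)$, and suppose that
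\begin{equation}
\label{eq:n}
n\ge\frac2\epsilon\left[(K+1)^2\log\frac{4(K+1)^2}{\epsilon}+\log\frac1\zeta\right].
\end{equation}
Then $\TV(\PT,\mathbb{P}_{\ML})\le\epsilon$ with probability at least $1-\zeta$.
\end{theorem}

The proof is in Appendix~\ref{app:thm}. This is the theorem of \cite{najafi} at full strength: the estimator is the same, and there is no condition on the shape or position of $\cS_T$. When $K/\epsilon\ge2$ we have $(K+1)^2\le4K^2$ and $4(K+1)^2/\epsilon\le(K/\epsilon)^6$, so \eqref{eq:original} with $C=48$ implies \eqref{eq:n}.\footnote{The only other case is $K=1$ and $\epsilon>1/2$, and the same constant works there. The MLE exists for $n\ge2$ and is the interval spanned by the data. It covers less than half of $\cS_T$ with probability $(n+1)2^{-n}\le e^{-n/8}$.}

The terms of \eqref{eq:n} can be read off from the method. A simplex has $K+1$ facets, each described by $K+1$ numbers, and each number is rounded to one of $O(K^2/\epsilon)$ values. The rounding depends on $\cS_T$, which is harmless because it takes place only in the analysis.

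This count also shows where the bound is wasteful. If a simplex has error of order $\epsilon$, then each of its facet functions nearly vanishes at all but one vertex of $\cS_T$, so most rounded values never occur. Counting only those that do gives a stronger statement.

\begin{theorem}[Sample Complexity without $\log\frac1\epsilon$]
\label{thm:sharp}
The conclusion of Theorem~\ref{thm:main} also holds when
\[
n\ge\frac2\epsilon\left[4(K+1)^2\log(5K+5)+\log\frac2\zeta\right].
\]
\end{theorem}

\begin{corl}[Expected Error of MLE]
\label{corl:risk}
For $n\ge K+1$ and any measurable choice of $\ML$,
\[
\mathbb{E}\,\frac{\Vol(\ML\,\triangle\,\cS_T)}{V_T}
\le2\,\mathbb{E}\,\TV(\PT,\mathbb{P}_{\ML})
\le\frac{16(K+1)^2\log(5K+5)+8}{n}.
\]
\end{corl}

These are proved in Appendices~\ref{app:thm} and~\ref{app:aux}, respectively. Corollary~\ref{corl:risk} gives the case $r=K+1$ of Brunel's conjecture. We are not aware of an earlier proof of either statement.

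\section{Conclusions}
\label{sec:conc}

The sample complexity of the minimum-volume simplex follows from rounding its facets, without VC theory. A finer count of the rounded sets removes the factor $\log\frac1\epsilon$. The argument uses the uniformity of the samples, whereas the VC bound on the missed mass holds for every distribution. It does not address noise, computation, or the relaxed estimator of \cite{najafi}. Two natural questions are whether the factor $\log K$ in Theorem~\ref{thm:sharp} can also be removed, and whether a similar count settles Brunel's conjecture for polytopes with more vertices.

\appendix
\section{Proof of Theorems}
\label{app:thm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Call $\cS\in\mathbb{S}_K$ \emph{bad} if $\Vol(\cS)\le V_T$ and $\TV(\PT,\PS)>\epsilon$. The first condition gives $\min\{\rho_{\cS},\rho_{\cS_T}\}=\boldsymbol{1}_{\cS}\,\rho_{\cS_T}$, so the second says that $\PT(\cS)<1-\epsilon$. By \eqref{eq:ml}, it suffices to bound the probability that some bad simplex contains $\bD$. Let $m\triangleq\lceil2K(K+1)/\epsilon\rceil+1$, so that $2m+1\le4(K+1)^2/\epsilon$.

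\medskip\noindent
\textbf{Rounding.} Given a bad $\cS$, scale its facet functions so that $\|f_k\|=m$. Let $g_k$ be the affine function with $g_k(\bth_j)=\lceil f_k(\bth_j)\rceil$ for all $j$, and put
\[
\cR(\cS)\triangleq\{\bx\in\cS_T\mid g_0(\bx)\ge0,\ldots,g_K(\bx)\ge0\}.
\]
We have $f_k\le g_k\le f_k+1$ at the vertices of $\cS_T$, and hence on all of $\cS_T$. Therefore
\begin{equation}
\label{eq:sandwich}
\cS\cap\cS_T\ \subseteq\ \cR(\cS)\ \subseteq\ \cS\cup\bigcup_{k=0}^K\{-1\le f_k\le0\}.
\end{equation}

\noindent
\textbf{The slabs are thin.} Let $h$ be the width of the slab $\{-1\le f_k\le0\}$, and let $\bth_j$ be a vertex with $|f_k(\bth_j)|=m$. For $s\in[-1,0]$, the cone with apex $\bth_j$ over the section $\cS_T\cap\{f_k=s\}$ lies in $\cS_T$ and has height at least $(m-1)h$. The volume of a cone is base times height divided by $K$, so the section has $(K-1)$-dimensional volume at most $KV_T/((m-1)h)$. Integrating across the width $h$ shows that the slab has $\PT$-measure at most $K/(m-1)$. By \eqref{eq:sandwich},
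\[
\PT(\cR(\cS))\le1-\epsilon+\frac{K(K+1)}{m-1}\le1-\frac\epsilon2.
\]

\noindent
\textbf{Union bound.} Each set $\cR(\cS)$ therefore contains $\bD$ with probability at most $e^{-n\epsilon/2}$. By \eqref{eq:sandwich}, $\bD\subseteq\cS$ implies $\bD\subseteq\cR(\cS)$. So for any fixed family $\cB$ of bad simplices, no member of $\cB$ contains $\bD$, except on an event of probability at most
\begin{equation}
\label{eq:union}
\big|\{\cR(\cS)\mid\cS\in\cB\}\big|\cdot e^{-n\epsilon/2}.
\end{equation}
Let $\cB$ consist of all bad simplices. Since $\cR(\cS)$ is determined by the $(K+1)^2$ integers $g_k(\bth_j)\in[-m,m]$, the quantity \eqref{eq:union} is at most $(2m+1)^{(K+1)^2}e^{-n\epsilon/2}$, which is at most $\zeta$ by \eqref{eq:n}.
\end{proof}

\bigskip

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
We keep the notation of the previous proof, and use the following lemma, which is proved in Appendix~\ref{app:aux}.

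\begin{lemma}[Alignment of Facets]
\label{lemma:align}
Let $\tau>0$, and let $f$ be a facet function of a simplex $\cS\in\mathbb{S}_K$ with $\TV(\PT,\PS)\le\tau$. Then the second largest of the numbers $|f(\bth_0)|,\ldots,|f(\bth_K)|$ is at most $64K^2\tau\|f\|$.
\end{lemma}

Let $\cB_\epsilon$ be the family of simplices with $\Vol(\cS)\le V_T$ and $\epsilon<\TV(\PT,\PS)\le2\epsilon$. For $\cS\in\cB_\epsilon$ and each $k$, one of the values $f_k(\bth_j)$ equals $\pm m$. By Lemma~\ref{lemma:align} and $m\le2(K+1)^2/\epsilon$, the others have absolute value at most
\[
128K^2\epsilon m\le M\triangleq256K^2(K+1)^2.
\]
Thus every $g_k(\bth_j)$ lies in $\{-M,\ldots,M\}\cup\{\pm m\}$, a set of at most $2M+3\le(5K+5)^4$ integers. For $\cB=\cB_\epsilon$, the quantity \eqref{eq:union} is therefore at most $Ne^{-n\epsilon/2}$, where
\[
N\triangleq(5K+5)^{4(K+1)^2}.
\]
This holds for every $\epsilon\in(0,1)$, with the same $N$.

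Every bad simplex belongs to $\cB_{2^l\epsilon}$ for some integer $l\ge0$ with $2^l\epsilon<1$. The assumption on $n$ says that $q\triangleq e^{-n\epsilon/2}\le\zeta/(2N)$, and in particular $q\le1/2$. Summing over $l$, no bad simplex contains $\bD$, except on an event of probability at most
\[
N\sum_{l\ge0}q^{2^l}\le\frac{Nq}{1-q}\le2Nq\le\zeta.\qedhere
\]
\end{proof}

\section{Proofs of Lemmas and Corollaries}
\label{app:aux}

\begin{proof}[Proof of Lemma~\ref{lemma:align}]
We may assume $\tau\le1/8$, since otherwise the claim is trivial. Scale $f$ to equal $1$ at the vertex of $\cS$ opposite its facet, so that $f$ is a barycentric coordinate of $\cS$. Put $a_j\triangleq f(\bth_j)$, and let $\alpha\ge\beta$ be the two largest of the numbers $|a_j|$. The half-space $\{f\ge\frac1{2K}\}$ has $\PS$-measure $(1-\frac1{2K})^K\ge\frac12>\tau$. It therefore meets $\cS_T$, which gives $\alpha\ge\frac1{2K}$.

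Let $E_0,\ldots,E_K$ be independent exponential variables of mean one, with sum $\Gamma$. The vector $\boldsymbol{p}\triangleq(E_0,\ldots,E_K)/\Gamma$ is uniform on the standard simplex and independent of $\Gamma$, because the joint density of $(\Gamma,\boldsymbol{p})$ is proportional to $\gamma^Ke^{-\gamma}$. Hence, for $\bX$ independent of $\Gamma$, the variable $\Gamma f(\bX)$ is distributed as $\sum_ja_jE_j$ if $\bX\sim\PT$, and as $E_0$ if $\bX\sim\PS$. The two characteristic functions are the integrals of $\bx\mapsto\mathbb{E}\,e^{\mathrm{i}s\Gamma f(\bx)}$ against $\PT$ and $\PS$. This function has modulus at most one, so
\[
\left|\,\prod_{j=0}^K\frac1{1-\mathrm{i}sa_j}-\frac1{1-\mathrm{i}s}\,\right|\le2\tau
\qquad\text{for all }s\in\mathbb{R}.
\]
Take $s=1/(4\tau)$. The second term has modulus $4\tau/\sqrt{1+16\tau^2}\ge3\tau$, so the product has modulus at least $\tau$. Since $|1-\mathrm{i}sa_j|\ge\max\{1,s|a_j|\}$, we get
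\[
s^2\alpha\beta\le\prod_{j=0}^K|1-\mathrm{i}sa_j|\le\frac1\tau.
\]
Thus $\beta\le16\tau/\alpha\le64K^2\tau\alpha$, and $\alpha=\|f\|$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{corl:risk}]
Write $Z\triangleq\TV(\PT,\mathbb{P}_{\ML})$. Since $\Vol(\ML)\le V_T$, we have
\[
\Vol(\ML\setminus\cS_T)\le\Vol(\cS_T\setminus\ML)=ZV_T,
\]
which gives the first inequality. With $N$ as above, Theorem~\ref{thm:sharp} gives $\mathbb{P}\{Z>\epsilon\}\le\min\{1,2Ne^{-n\epsilon/2}\}$ for all $\epsilon\in(0,1)$. Integrating over $\epsilon$ yields
\[
\mathbb{E}Z\le\frac2n\big(\log(2N)+1\big)\le\frac{8(K+1)^2\log(5K+5)+4}{n}.\qedhere
\]
\end{proof}

\end{document}
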